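\documentclass[letterpaper,12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}

\title{Robust MPC under Time-Varying Polytopic Uncertainty:\\ The Worst-Case Size Exponent of Linearly Constrained Designs Is a Channel Capacity}
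\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust Model Predictive Controllers (MPC) trade the size of the online problem against conservatism. We determine the exact worst-case exponent of this trade-off for linear systems with time-varying parametric and additive uncertainty, among designs whose online constraints are linear. The controller must be safe for an uncertainty polytope $\Theta$. It must also be feasible wherever some nonlinear policy could cope with a larger polytope $\cQ$ and a small extra disturbance. Let $C$ be the least Shannon capacity of a mean-preserving channel from the vertices of $\Theta$ to those of $\cQ$. Suppose that the plant size and the inverse relative size of the extra disturbance are polynomial in the horizon $N$. Then $e^{(C+o(1))N}$ inequalities suffice, and no smaller exponent works for all such plants, however much is computed offline. The exponent is attained by a scenario tree that is periodically restarted using random weights, which do not depend on the system matrices. For one interval parameter, the branching factor $2$ of exact min-max MPC falls to about $1.44$ when $\cQ$ is $25\%$ wider than $\Theta$, and to about $1.14$ when it is twice as wide.
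\end{abstract}

\section{Introduction}
Model Predictive Control (MPC) enforces state and input constraints by optimizing over predictions of the plant. When the model is uncertain, the predictions must cover every admissible behavior, and the designer must decide how much online computation to spend on covering them tightly.

If the only uncertainty is an additive disturbance, affine disturbance feedback gives convex programs of polynomial size \cite{goulart}, at some loss relative to arbitrary policies. Min-max MPC on a scenario tree has no such loss, even when the system matrices vary in a polytope \cite{scokaert,bemporad}. It attains the largest region of attraction (ROA) for a given horizon $N$, but its tree has $m^N$ leaves when the uncertainty set has $m$ vertices.

Cheaper designs use ellipsoids \cite{kothare}, polytopic tubes \cite{langson}, System Level Synthesis \cite{chen}, or a short tree followed by a tube \cite{hanema}. Bujarbaruah et al.\ \cite{source} move the expensive bounding of the model error offline and keep a small convex problem online. The conservatism of such designs is mostly compared on examples \cite{source,kohler}. Approximation ratios are known for some multistage problems with uncertain right-hand sides \cite{thomae}, and related analysis problems are known to be hard \cite{vlassis,villanueva}. To our knowledge, no earlier result determines the growth rate of the smallest online problem with a prescribed conservatism.

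Motivated by the offline--online split of \cite{source}, we determine this rate. We measure conservatism by a polytope $\cQ$ containing the true uncertainty set $\Theta$. The ROA must contain the exact ROA for $\cQ$ with a small additive margin. The answer is an information quantity $C=C(\Theta,\cQ)$, defined in \eqref{eq:cap}. The contributions are the following.
\begin{itemize}
\item We give a robust MPC with linear online constraints that is always safe and meets the ROA requirement with high probability over its offline sampling. It has $e^{(C+o(1))N}$ inequalities when the plant size and the inverse relative margin are polynomial in $N$ (Theorems~\ref{thm:safe} and~\ref{thm:upper}). Its offline phase does not use the system matrices.
\item For all polytopes $\Theta\subseteq\cQ$ and every $\gamma<C$, we construct such plants on which every linearly constrained design meeting the requirement needs $e^{\gamma N}$ inequalities (Theorem~\ref{thm:lower}). This holds with unlimited offline computation and uses no complexity assumption.
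\item We evaluate the exponent. It equals $\ln m$ for $\cQ=\Theta$, and it is positive for every $\cQ$ unless $\Theta$ is a point. For $p$ interval parameters inflated by a large factor $\alpha$, it is about $p/(2\alpha^2)$ (Proposition~\ref{prop:values}).
\end{itemize}

Several ingredients come from other fields. The quantity $C$ appears in the work of Duchi, Jordan and Wainwright on local privacy \cite{duchi}. Our sampling lemma is a form of soft covering and importance sampling \cite{wyner,chatterjee}. The lower bound uses the factorization method for linear formulations \cite{yannakakis,bfps}. It combines information arguments for unique disjointness \cite{braverman,braun} with those for lopsided disjointness \cite{patrascu}. Our coding lemma follows ideas from arbitrarily varying channels \cite{csiszar} and from pruning a decoded list by a hash \cite{langberg}. We prove the versions that we need.

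\subsection*{Notation}
We write $[n]=\{1,\dots,n\}$. Bold letters such as $\bi=(i_1,\dots,i_t)$ are words, $|\bi|$ is the length, and $\bi i$ is $\bi$ followed by $i$. The unit vectors of $\R^d$ are $e_1,\dots,e_d$, and $\one[\cdot]$ is an indicator. Entropy $H$, mutual information $I$ and relative entropy $\KL$ are in nats. For a stochastic matrix $T$ and an input distribution $\omega$, $I(\omega,T)$ is the mutual information between input and output.

\section{Problem Formulation}
The plant is
\begin{equation}\label{eq:plant}
x_{t+1}=f(x_t,u_t,\theta_t)=A(\theta_t)x_t+B(\theta_t)u_t+w(\theta_t),\qquad \theta_t\in\Theta,
\end{equation}
where $A$, $B$ and $w$ are affine in $\theta\in\R^p$. The state $x_t\in\R^d$ is measured. The parameter $\theta_t$ is not measured and may change at every step. The polytope $\Theta$ has vertices $\theta^1,\dots,\theta^m$, with $m\ge2$. We require $x_t\in\cX$ and $u_t\in\cU$, where $\cX\subseteq[-D,D]^d$ and $\cU$ are nonempty polytopes.

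\begin{assumption}\label{as:term}
A gain $K$ and a nonempty polytope $\cX_f\subseteq\cX$ satisfy $Kx\in\cU$ and $f(x,Kx,\theta)\in\cX_f$ for all $x\in\cX_f$ and $\theta\in\Theta$.
\end{assumption}

Let $r$ be the total number of inequalities describing $\cX$, $\cU$ and $\cX_f$. Since these sets are bounded, $r$ exceeds the sum of the state and input dimensions.

Fix a polytope $\cQ\supseteq\Theta$ with vertices $\xi^1,\dots,\xi^M$, and a margin $0<\sigma\le D$. The robust controllable sets are $\cC_0(\cQ,\sigma)=\cX_f$ and
\begin{equation}\label{eq:sets}
\cC_{n+1}(\cQ,\sigma)=\{x\in\cX:\ \exists u\in\cU,\ f(x,u,\theta)+v\in\cC_n(\cQ,\sigma)\ \ \forall\theta\in\cQ,\ \forall\|v\|_\infty\le\sigma\}.
\end{equation}
They are convex, so it is enough to test the vertices of $\cQ$ in \eqref{eq:sets}. We abbreviate
\[
\cC_n=\cC_n(\Theta,0),\qquad \cK_n=\cC_n(\cQ,\sigma)\subseteq\cC_n .
\]
Thus $\cC_N$ is the ROA of exact min-max MPC. The set $\cK_N$ is the same ROA for the inflated uncertainty, and it is our benchmark.

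\begin{definition}[Linear Design]\label{def:design}
A linear design of size $s$ is a system of $s$ linear inequalities, and any number of linear equations, in the initial state and auxiliary variables. Its ROA $\cS$ is the set of initial states for which it is feasible. The design is admissible if
\begin{equation}\label{eq:sandwich}
\cK_N\subseteq\cS\subseteq\cC_N .
\end{equation}
The least size of an admissible design is denoted by $s^\star_N$.
\end{definition}

The coefficients of a design may depend on the plant in any way, so offline computation is free. The objective function plays no role. Scenario trees and polytopic tube MPC are linear designs, and so is the online problem of \cite{source} with the $1$-norm or the $\infty$-norm.

We call a family of plants and margins, indexed by $N$ and sharing $\Theta$ and $\cQ$, \emph{polynomially bounded} if $r$ and $D/\sigma$ are at most $N^{O(1)}$. Finding the growth of $s^\star_N$ over such families raises three difficulties:
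\begin{itemize}
\item[(A)] Discarding scenarios destroys safety, and optimizing the weights with which scenarios are merged is not convex.
\item[(B)] The benchmark uses arbitrary nonlinear policies, which differ from one initial state to another.
\item[(C)] A lower bound must cover designs that look nothing like a tree or a tube.
\end{itemize}
Sections~\ref{sec:design}, \ref{sec:roa} and~\ref{sec:lower} treat them in this order.

\begin{remark}
The time-varying model of \cite{source}, with a polytopic disturbance set $\mathbb W$, is the case $\Theta=\mathcal P_A\times\mathcal P_B\times\mathbb W$. There the margin can be absorbed into the inflation. If $0\in\Theta$, $\alpha'>\alpha\ge1$ and $[-\sigma,\sigma]^d\subseteq(\alpha'-\alpha)\mathbb W$, then $\cC_N(\alpha'\Theta,0)\subseteq\cC_N(\alpha\Theta,\sigma)$. Our controller is also safe for constant parameters, but the benchmark and the lower bound concern time-varying ones.
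\end{remark}

\section{Robust MPC Design}\label{sec:design}
\subsection{Mean-Preserving Channels}
Let $\cT_i$ be the set of probability vectors $\tau\in\R^M$ with $\sum_j\tau_j\xi^j=\theta^i$. It is nonempty because $\Theta\subseteq\cQ$. Let $\cT$ be the set of $m\times M$ matrices $T$ whose $i$th row $T_i$ lies in $\cT_i$ for every $i$. Such a matrix is a noisy channel that imitates each true vertex, on average, by a random vertex of $\cQ$. Define
\begin{equation}\label{eq:cap}
C=C(\Theta,\cQ)=\min_{T\in\cT}\max_\omega I(\omega,T)=\min_{T\in\cT}\min_\mu\max_{i\in[m]}\KL(T_i\|\mu),
\end{equation}
where $\omega$ and $\mu$ are distributions on $[m]$ and $[M]$. The last equality is the standard description of capacity as an information radius \cite[Section~13.1]{cover}. The last expression is a convex program, and we fix a minimizer $(T,\mu^\star)$. For words of equal length we write $T_{\bi\bj}=\prod_tT_{i_tj_t}$.

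The idea of the design is as follows. Averaging a policy for $\cQ$ through $T$ gives a policy for $\Theta$. After $L$ steps, each of its $m^L$ end states is an average over scenarios of $\cQ$. About $e^{CL}$ sampled scenarios approximate all these averages at once, and only the sampled ones have to be continued.

\subsection{Offline Weights}\label{sec:weights}
Let $N\ge2$ and set
\begin{equation}\label{eq:par}
\begin{gathered}
L=\lceil N^{2/3}\rceil,\qquad \delta=\frac{\sigma}{4dD},\qquad
\mu=\Big(1-\frac1L\Big)\mu^\star+\frac1{mL}\sum_{i=1}^mT_i,\\
\bar\rho=\exp\Big(LC+3+\ln(mL)\sqrt{2L\ln(1/\delta)}\Big),\qquad
R=\lceil15NmM\bar\rho\,\delta^{-4}\rceil .
\end{gathered}
\end{equation}
Draw $\bj^1,\dots,\bj^R\in[M]^L$ independently from the product distribution $\mu_\bj=\prod_t\mu_{j_t}$. For $\bi\in[m]^L$ and $k\in[R]$, put
\begin{equation}\label{eq:weights}
\rho_\bi(\bj)=\min\{T_{\bi\bj}/\mu_\bj,\ \bar\rho\},\qquad
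\pi_{\bi k}=\frac{\rho_\bi(\bj^k)}{\sum_{k'}\rho_\bi(\bj^{k'})} .
\end{equation}
If the denominator vanishes, use $\pi_{\bi k}=1/R$. These weights depend on the plant only through $d$ and $D/\sigma$.

\subsection{The Online Problem}
A \emph{tree of depth $\ell$ from $x$} consists of states $x_\bi$ for $|\bi|\le\ell$ and inputs $u_\bi$ for $|\bi|<\ell$, indexed by words over $[m]$, with
\begin{equation}\label{eq:tree}
x_\emptyset=x,\qquad x_{\bi i}=f(x_\bi,u_\bi,\theta^i),\quad x_\bi\in\cX,\quad u_\bi\in\cU\qquad(|\bi|<\ell,\ i\in[m]).
\end{equation}
Write $N=N_0+JL$ with $0\le N_0<L$. Let $\cS_0$ be the set of roots of trees of depth $N_0$ with all leaves in $\cX_f$, so that $\cS_0=\cC_{N_0}$. For $b\in[J]$, let $\cS_b$ be the set of $x$ for which there are a tree of depth $L$ from $x$ and \emph{anchors} $y_1,\dots,y_R\in\R^d$ with
\begin{subequations}\label{eq:block}
\begin{align}
\Big\|x_\bi-\sum_{k=1}^R\pi_{\bi k}y_k\Big\|_\infty&\le\sigma/d &&(\bi\in[m]^L),\label{eq:merge}\\
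y_k\pm\sigma e_l&\in\cS_{b-1} &&(k\in[R],\ l\in[d]).\label{eq:anchor}
\end{align}
\end{subequations}
Each membership in \eqref{eq:anchor} is expanded recursively with its own variables. The anchors are decision variables and the weights are constants, so all constraints are linear. The proposed design is the resulting description of $\cS_J$. Any convex objective can be attached to it.

\subsection{The Control Law}
A tree is executed by interpolation. Start with weight $\lambda_\emptyset=1$. If $x_t=\sum_\bi\lambda_\bi x_\bi$ over the current level, apply $u_t=\sum_\bi\lambda_\bi u_\bi$. After measuring $x_{t+1}$, find any probability vector $\omega$ with
\begin{equation}\label{eq:interp}
x_{t+1}=\sum_{i=1}^m\omega_if(x_t,u_t,\theta^i),\qquad\text{and set }\lambda_{\bi i}=\lambda_\bi\omega_i .
\end{equation}
This step does not need to separate the model error from the disturbance.

\begin{algorithm}[h]
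\caption{Robust MPC with a Restarted Scenario Tree}\label{alg}
\begin{algorithmic}
\State \textbf{Offline:} solve \eqref{eq:cap} and draw the weights \eqref{eq:weights}.
\For{$b=J,J-1,\dots,0$}
\State Solve the problem defining $\cS_b$ at the current state.
\State Execute its first tree by \eqref{eq:interp}, for $L$ steps if $b\ge1$ and $N_0$ steps if $b=0$.
\EndFor
\State Apply $u_t=Kx_t$ for all $t\ge N$.
\end{algorithmic}
\end{algorithm}

\section{Robust Constraint Satisfaction and the ROA}\label{sec:roa}
Safety does not depend on the outcome of the sampling.

\begin{theorem}\label{thm:safe}
Let Assumption~\ref{as:term} hold. For every draw of the weights, $\cS_J\subseteq\cC_N$. If $x_0\in\cS_J$, then for every sequence $\theta_t\in\Theta$ all problems in Algorithm~\ref{alg} are feasible, $(x_t,u_t)\in\cX\times\cU$ for all $t\ge0$, and $x_t\in\cX_f$ for all $t\ge N$.
\end{theorem}
\begin{proof}
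The proof is in Appendix~\ref{app:safe}.
\end{proof}

\begin{theorem}\label{thm:upper}
For every plant \eqref{eq:plant}, polytope $\cQ\supseteq\Theta$, margin $0<\sigma\le D$ and horizon $N\ge2$, we have $\cK_N\subseteq\cS_J$ with probability at least $1-e^{-N}$. The size of the design is at most
\begin{equation}\label{eq:size}
r\,\exp\Big(NC+c_0N^{2/3}\ln(mMN)\ln\frac{4dD}{\sigma}\Big),
\end{equation}
where $c_0$ is an absolute constant.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:upper}.
\end{proof}

No small sample represents every policy for $\cQ$. The proof overcomes (B) by fixing one policy for each point of a grid in the state space and taking convex combinations. The grid occurs only in the analysis, and only the logarithm of its cardinality enters $R$.

\section{The Optimal Size of the Online Problem}\label{sec:lower}
\begin{theorem}\label{thm:lower}
Let $\Theta\subseteq\cQ$ be polytopes and let $0<\gamma<C(\Theta,\cQ)$. There is a polynomially bounded family of plants with $s^\star_N\ge e^{\gamma N}$ for all large $N$. In this family, $A$ is known and $A^2=0$, $w=0$, the sets $\cX$, $\cU$ and $\cX_f$ are boxes with the origin in their interiors, and Assumption~\ref{as:term} holds with $K=0$.
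\end{theorem}
\begin{proof}
The proof occupies Appendices~\ref{app:code}--\ref{app:lower}.
\end{proof}

The hard plants force the controller to write each realized parameter as a mixture of vertices of $\cQ$. The controller thereby acts as a mean-preserving channel. Whatever mixtures it picks, the uncertainty can send almost $C$ nats per step through this channel, and the plant tests the decoded message against the initial state. We then show that a linear design needs about one inequality per message.

Theorems~\ref{thm:safe}--\ref{thm:lower} together give the main result.

\begin{corollary}\label{cor}
For all polytopes $\Theta\subseteq\cQ$,
\[
\sup\ \limsup_{N\to\infty}\frac{\ln s^\star_N}{N}=C(\Theta,\cQ),
\]
where the supremum is over polynomially bounded families satisfying Assumption~\ref{as:term}.
\end{corollary}

So, in the worst case, offline computation tailored to the system matrices does not improve the exponent.

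\begin{remark}
Since $\cC_N(\Theta,\sigma)\subseteq\cC_N$, the lower bound persists if the design must also be safe against the additive disturbance that the benchmark faces. The degree of the polynomials bounding the hard family depends on $\gamma$, $\Theta$ and $\cQ$.
\end{remark}

Theorem~\ref{thm:lower} concerns linear constraints. For other online computations we have a reduction: a smaller exponent would refute the nonuniform version of the Strong Exponential Time Hypothesis.

\begin{proposition}\label{prop:sat}
Let $\Theta\subseteq\cQ$ be rational and let $0<\gamma_0<C$. Suppose that every polynomially bounded family, for every polynomial bit length of the states, has Boolean circuits of size $O(e^{\gamma_0N})$ that accept the states in $\cK_N$ and reject those outside $\cC_N$. Then there is $\epsilon>0$ such that, for every $k$, $k$-SAT on $v$ variables has circuits of size $O(2^{(1-\epsilon)v})$.
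\end{proposition}
\begin{proof}
The proof is in Appendix~\ref{app:props}.
\end{proof}

\section{Numerical Values}
\begin{proposition}\label{prop:values}
Let $H_2$ be the binary entropy function.
\begin{itemize}
\item[(i)] $0<C\le\ln m$, and $C=\ln m$ if $\cQ=\Theta$.
\item[(ii)] If $\Theta=[-1,1]^p$ and $\cQ=\alpha\Theta$ with $\alpha\ge1$, then $C=p\big(\ln2-H_2(\frac12+\frac1{2\alpha})\big)$.
\item[(iii)] If $\Theta$ is full-dimensional with centroid $0$ and $\cQ=\alpha\Theta$ with $\alpha>1$, then $C\le p\ln\frac{\alpha}{\alpha-1}$, regardless of $m$.
\end{itemize}
\end{proposition}
\begin{proof}
The proof is in Appendix~\ref{app:props}. The computation for boxes also appears in \cite{duchi}.
\end{proof}

Table~\ref{tab} lists the optimal branching factor $e^C$. Up to a linear map, the uncertainty set in the example of \cite{source} is a box with $p=6$. The first $10\%$ of inflation removes about $27\%$ of the exponent, and $25\%$ of inflation removes almost half. The gain cannot be obtained by just enclosing $\Theta$ in a polytope with fewer vertices, since for $p=1$ every such polytope has two.

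\begin{table}[h]
\centering
\caption{Optimal worst-case growth $e^C$ of the online problem per step, for $p$ interval parameters.}\label{tab}
\begin{tabular}{lccccccc}
\toprule
Inflation $\alpha$ & 1 & 1.1 & 1.25 & 1.5 & 2 & 3 & 5\\
\midrule
$p=1$ & 2 & 1.66 & 1.44 & 1.27 & 1.14 & 1.06 & 1.02\\
$p=6$ & 64 & 21.1 & 9.10 & 4.29 & 2.19 & 1.40 & 1.13\\
\bottomrule
\end{tabular}
\end{table}

These are asymptotic worst-case rates, and we report no simulations. With the constants in \eqref{eq:par}, Algorithm~\ref{alg} is smaller than the full tree only at long horizons. A particular plant, especially one with few states, may admit a far smaller design.

\section{Conclusions}
For linearly constrained robust MPC under time-varying polytopic uncertainty, and over polynomially bounded families of plants, the best size exponent at a prescribed conservatism is the capacity $C(\Theta,\cQ)$. A restarted scenario tree with random weights attains it, and no offline computation improves it. We have not determined the exponent for semidefinite online constraints, where the lower bounds of \cite{kothari} may help. The exponent also remains open for plants with purely additive uncertainty, and for the margin $\sigma=0$ when $\cQ\neq\Theta$.

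\begin{thebibliography}{99}\small
\bibitem{source} M. Bujarbaruah, U. Rosolia, Y. R. St\"urz, X. Zhang, F. Borrelli. Robust MPC for linear systems with parametric and additive uncertainty: A novel constraint tightening approach. arXiv:2007.00930.
\bibitem{goulart} P. J. Goulart, E. C. Kerrigan, J. M. Maciejowski. Optimization over state feedback policies for robust control with constraints. \emph{Automatica} 42, 2006.
\bibitem{scokaert} P. O. M. Scokaert, D. Q. Mayne. Min-max feedback model predictive control for constrained linear systems. \emph{IEEE Trans. Automat. Control} 43, 1998.
\bibitem{bemporad} A. Bemporad, F. Borrelli, M. Morari. Min-max control of constrained uncertain discrete-time linear systems. \emph{IEEE Trans. Automat. Control} 48, 2003.
\bibitem{kothare} M. V. Kothare, V. Balakrishnan, M. Morari. Robust constrained model predictive control using linear matrix inequalities. \emph{Automatica} 32, 1996.
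\bibitem{langson} W. Langson, I. Chryssochoos, S. V. Rakovi\'c, D. Q. Mayne. Robust model predictive control using tubes. \emph{Automatica} 40, 2004.
\bibitem{chen} S. Chen, V. M. Preciado, M. Morari, N. Matni. Robust model predictive control with polytopic model uncertainty through System Level Synthesis. \emph{Automatica} 162, 2024.
\bibitem{hanema} J. Hanema, M. Lazar, R. T\'oth. Heterogeneously parameterized tube model predictive control for LPV systems. \emph{Automatica} 111, 2020.
\bibitem{kohler} J. K\"ohler, E. Andina, R. Soloperto, M. A. M\"uller, F. Allg\"ower. Linear robust adaptive model predictive control: Computational complexity and conservatism. arXiv:1909.01813.
\bibitem{thomae} S. Thom\"a, G. Walther, M. Schiffer. Designing tractable piecewise affine policies for multi-stage adjustable robust optimization. arXiv:2207.00403.
\bibitem{vlassis} N. Vlassis, R. Jungers. Polytopic uncertainty for linear systems: New and old complexity results. arXiv:1310.1930.
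\bibitem{villanueva} M. E. Villanueva, B. Houska. Verifying control invariance of H-polytopes is coNP-complete. arXiv:2610.36773.
\bibitem{duchi} J. C. Duchi, M. I. Jordan, M. J. Wainwright. Privacy aware learning. \emph{J. ACM} 61, 2014.
\bibitem{wyner} A. D. Wyner. The common information of two dependent random variables. \emph{IEEE Trans. Inform. Theory} 21, 1975.
\bibitem{chatterjee} S. Chatterjee, P. Diaconis. The sample size required in importance sampling. \emph{Ann. Appl. Probab.} 28, 2018.
\bibitem{yannakakis} M. Yannakakis. Expressing combinatorial optimization problems by linear programs. \emph{J. Comput. System Sci.} 43, 1991.
\bibitem{bfps} G. Braun, S. Fiorini, S. Pokutta, D. Steurer. Approximation limits of linear programs (beyond hierarchies). \emph{Math. Oper. Res.} 40, 2015.
\bibitem{braverman} M. Braverman, A. Moitra. An information complexity approach to extended formulations. \emph{STOC}, 2013.
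\bibitem{braun} G. Braun, S. Pokutta. Common information and unique disjointness. \emph{FOCS}, 2013.
\bibitem{patrascu} M. P\u{a}tra\c{s}cu. Unifying the landscape of cell-probe lower bounds. \emph{SIAM J. Comput.} 40, 2011.
\bibitem{csiszar} I. Csisz\'ar, J. K\"orner. On the capacity of the arbitrarily varying channel for maximum probability of error. \emph{Z. Wahrsch. Verw. Gebiete} 57, 1981.
\bibitem{langberg} M. Langberg. Private codes or succinct random codes that are (almost) perfect. \emph{FOCS}, 2004.
\bibitem{cover} T. M. Cover, J. A. Thomas. \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.
\bibitem{hoffman} A. J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards} 49, 1952.
\bibitem{kothari} P. K. Kothari, A. D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300.
\end{thebibliography}

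\appendix
\section{Appendix}
\subsection{Proof of Theorem~\ref{thm:safe}}\label{app:safe}
Each $\cS_b$ is a projection of a polyhedron and so is convex. By \eqref{eq:anchor}, $y_k+v\in\cS_{b-1}$ whenever $\|v\|_1\le\sigma$. By \eqref{eq:merge}, each leaf equals $\sum_k\pi_{\bi k}(y_k+v)$ for one such $v$. Hence all leaves lie in $\cS_{b-1}$.

If the leaves of a tree of depth $L$ lie in $\cC_n$, backward induction in \eqref{eq:sets} puts its root in $\cC_{n+L}$. Induction on $b$ now gives $\cS_b\subseteq\cC_{N_0+bL}$.

In closed loop, \eqref{eq:interp} is solvable because $f$ is affine in $\theta$. Because $f$ is also affine in $(x,u)$, the updated weights satisfy $x_{t+1}=\sum_{\bi,i}\lambda_{\bi i}x_{\bi i}$. Convexity gives $(x_t,u_t)\in\cX\times\cU$ while a tree is executed. At the end of the tree, the state is a convex combination of leaves. It therefore lies in $\cS_{b-1}$ if $b\ge1$, and in $\cX_f$ if $b=0$. Assumption~\ref{as:term} covers $t\ge N$. \hfill$\blacksquare$

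\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\begin{lemma}\label{lem:sample}
Let $\mathcal F$ be a fixed set of at most $Nd\,\delta^{-dM}$ functions $[M]^L\to[-1,1]$. With probability at least $1-e^{-N}$,
\begin{equation}\label{eq:approx}
\Big|\sum_k\pi_{\bi k}\varphi(\bj^k)-\sum_\bj T_{\bi\bj}\varphi(\bj)\Big|\le4\delta\qquad\text{for all }\bi\in[m]^L,\ \varphi\in\operatorname{conv}\mathcal F .
\end{equation}
\end{lemma}
\begin{proof}
Let $\beta=\ln(mL)$, draw $j$ from $T_i$, and put $Y=\ln(T_{ij}/\mu_j)$. The definition of $\mu$ gives $Y\le\beta$ and $\E Y\le C+\ln\frac L{L-1}\le C+2/L$. Also $\Pr(Y<-s)\le e^{-s}$ for all $s$. Hence $\max\{Y,-\beta\}$ lies in $[-\beta,\beta]$ and has mean at most $\E Y+e^{-\beta}\le C+3/L$. Hoeffding's inequality for a sum of $L$ such variables shows that, for $\bj$ drawn from $T_{\bi\,\cdot}$, the event $T_{\bi\bj}/\mu_\bj>\bar\rho$ has probability at most $\delta$. Therefore
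\[
\Big|\E_\mu[\rho_\bi\varphi]-\sum_\bj T_{\bi\bj}\varphi(\bj)\Big|\le\delta\qquad\text{whenever }|\varphi|\le1 .
\]
Under $\mu$, the variable $\rho_\bi\varphi$ has absolute value and second moment at most $\bar\rho$. Since $\delta\le1/4$, Bernstein's inequality shows that its sample mean deviates by more than $\delta$ with probability at most $2\exp(-R\delta^2/(3\bar\rho))\le2\exp(-5NmM\delta^{-2})$.

Take a union bound over $\bi$ and $\varphi\in\mathcal F\cup\{1\}$. The failure probability is at most $e^{-N}$, because each of $\ln4$, $L\ln m$, $\ln(Nd)$, $dM\ln(1/\delta)$ and $N$ is at most $NmM\delta^{-2}$. Outside the failure event, the weights $\rho_\bi(\bj^k)/R$ have error at most $2\delta$ on each $\varphi$. Taking $\varphi=1$ shows that their sum is within $2\delta$ of one, so normalizing adds at most $2\delta$. Finally, \eqref{eq:approx} is preserved under convex combinations.
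\end{proof}

\noindent\textbf{A finite family of policies.} Fix $b\in[J]$ and let $n=N_0+(b-1)L$. A \emph{plan} of depth $\ell\ge1$ is a family $(\hat x_\bj,\hat u_\bj)$, indexed by words over $[M]$, that satisfies \eqref{eq:tree} with $\xi^j$ in place of $\theta^i$ and whose leaves satisfy $\hat x_\bj+[-\sigma,\sigma]^d\subseteq\cK_n$. By \eqref{eq:sets}, every point of $\cK_{n+\ell}$ is the root of a plan of depth $\ell$. Convex combinations of plans are plans.

Let $\mathcal G=\sigma\mathbb Z^d\cap\cK_{n+L-1}$, so that $|\mathcal G|\le(3D/\sigma)^d\le\delta^{-d}$. For each $g\in\mathcal G$ fix a plan of depth $L-1\ge1$ from $g$, with leaves $\hat x^g_{\bj'}$. Each tuple $(g_1,\dots,g_M)\in\mathcal G^M$ defines a map
\begin{equation}\label{eq:maps}
[M]^L\to[-D,D]^d,\qquad (j,\bj')\mapsto\hat x^{g_j}_{\bj'} .
\end{equation}
Let $\mathcal F$ consist of the coordinates of all these maps, for all $b$, divided by $D$. This set does not depend on the sample, so Lemma~\ref{lem:sample} applies. Assume \eqref{eq:approx} from now on.

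\medskip\noindent\textbf{The ROA.} We prove $\cK_{N_0+bL}\subseteq\cS_b$ by induction. The case $b=0$ is $\cK_{N_0}\subseteq\cC_{N_0}$. Suppose $\cK_n\subseteq\cS_{b-1}$, and let $x\in\cK_{n+L}$ with input $u$ as in \eqref{eq:sets}.

The cube of radius $\sigma$ around $f(x,u,\xi^j)$ lies in $\cK_{n+L-1}$ and contains the corners of a grid cell containing that point. Hence $f(x,u,\xi^j)=\sum_{g\in\mathcal G}\lambda_{jg}g$ for convex weights $\lambda_{jg}$. Mixing the fixed plans with these weights gives a plan $(\hat x,\hat u)$ of depth $L$ from $x$. Its leaf map $\bj\mapsto\hat x_\bj$ is the convex combination of the maps \eqref{eq:maps} with weights $\prod_j\lambda_{jg_j}$. Define
\[
x_\bi=\sum_{|\bj|=|\bi|}T_{\bi\bj}\hat x_\bj,\qquad u_\bi=\sum_{|\bj|=|\bi|}T_{\bi\bj}\hat u_\bj,\qquad y_k=\hat x_{\bj^k}.
\]
The state and input constraints in \eqref{eq:tree} hold by convexity. The dynamics hold because $T$ preserves means:
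\[
x_{\bi i}=\sum_\bj T_{\bi\bj}\sum_jT_{ij}f(\hat x_\bj,\hat u_\bj,\xi^j)=\sum_\bj T_{\bi\bj}f(\hat x_\bj,\hat u_\bj,\theta^i)=f(x_\bi,u_\bi,\theta^i).
\]
By \eqref{eq:approx}, the left side of \eqref{eq:merge} is at most $4\delta D=\sigma/d$. The leaf condition of a plan gives $y_k\pm\sigma e_l\in\cK_n\subseteq\cS_{b-1}$, which is \eqref{eq:anchor}. Thus $x\in\cS_b$.

\medskip\noindent\textbf{The size.} A tree of depth at most $L$ has at most $2m^L$ nodes, and $d\le r$. The size $s_b$ of the description of $\cS_b$ therefore satisfies $s_0\le4rm^L$ and $s_b\le2dRs_{b-1}+4rm^L$. Hence $s_J\le8rm^L(2dR)^{N/L}$. By \eqref{eq:par},
\[
\ln(2dR)\le LC+O\big(\sqrt L\,\ln(mMN)\ln(1/\delta)\big)
\]
with an absolute constant. Substituting $L=\lceil N^{2/3}\rceil$ gives \eqref{eq:size}. \hfill$\blacksquare$

\subsection{Coding against the Controller}\label{app:code}
In the rest of the appendix, constants may depend on $\Theta$, $\cQ$ and the other fixed parameters.

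A \emph{response} to a random word $(i_t)$ over $[m]$ is a random word $(j_t)$ over $[M]$ with the following property. Given the whole input word and $j_1,\dots,j_{t-1}$, the law of $j_t$ lies in $\cT_{i_t}$ and depends only on $i_1,\dots,i_t,j_1,\dots,j_{t-1}$.

\begin{lemma}\label{lem:code}
Let $0<\gamma<C$. There is $c>0$ such that, for all large $\Lambda$, there are an integer $q\in[e^{\gamma\Lambda},e^{C\Lambda}]$, an encoder mapping a message $a\in[q]$ and a key to a word in $[m]^\Lambda$, and a decoder $[M]^\Lambda\to[q]$, with the following property. For every message, a uniformly random key and every response, the decoder errs with probability at most $e^{-c\Lambda}$.
\end{lemma}
\begin{proof}
Choose a small $\epsilon>0$ with $(1-\epsilon)(C-4\epsilon)>\gamma$. Put $\Lambda_2=\lceil\epsilon\Lambda\rceil$, $\Lambda_1=\Lambda-\Lambda_2$ and $q=\lfloor e^{(C-4\epsilon)\Lambda_1}\rfloor$. The first $\Lambda_1$ letters narrow the message down to a short list, and the rest select it from the list.

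\emph{A score.} The function $I(\omega,T)$ is concave in $\omega$ and convex in $T$. By the minimax theorem, some $\omega$ has $I(\omega,T')\ge C$ for all $T'\in\cT$. Let $\Phi$ be the convex set of real $m\times M$ matrices $\phi$ with $\sum_i\omega_ie^{\phi_{ij}}\le1$ for all $j$. Taking $\phi_{ij}=\ln\frac{T'_{ij}+s}{(\omega T')_j+s}$ and letting $s\downarrow0$ shows that
\[
\sup_{\phi\in\Phi}\sum_{i,j}\omega_iT'_{ij}\phi_{ij}\ge I(\omega,T')\ge C .
\]
The sum is bilinear and $\cT$ is compact and convex, so the minimax theorem applies again. It yields $\phi\in\Phi$ with
\[
\sum_i\omega_i\beta_i\ge C-\epsilon,\qquad\text{where }\beta_i=\min_{\tau\in\cT_i}\sum_j\tau_j\phi_{ij}.
\]

\emph{The list.} Draw $q$ codewords independently from $\omega^{\otimes\Lambda_1}$ conditioned on $\sum_t\beta_{i_t}\ge(C-2\epsilon)\Lambda_1$. For large $\Lambda$, this condition has probability at least $1/2$. The list of $\bj\in[M]^{\Lambda_1}$ consists of the messages whose codewords satisfy $\sum_t\phi_{i_tj_t}\ge(C-3\epsilon)\Lambda_1$.

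Since $\phi\in\Phi$, Markov's inequality puts a given message on a given list with probability at most $2e^{-(C-3\epsilon)\Lambda_1}$. Let $\ell=\lceil2\epsilon^{-1}\ln M\rceil$. The probability that some list has at least $\ell$ members is at most $M^{\Lambda_1}(2e^{-\epsilon\Lambda_1})^\ell$, which is less than one for large $\Lambda$. Fix codewords for which all lists are shorter than $\ell$.

Under any response, the terms $\phi_{i_tj_t}-\beta_{i_t}$ are bounded and have nonnegative conditional means. By Azuma's inequality, the transmitted message is missing from the list with probability $e^{-\Omega(\Lambda)}$.

\emph{The selection.} By the Gilbert--Varshamov bound, $\{1,2\}^{\Lambda_2}$ contains at least $e^{c_1\Lambda_2}$ words at mutual Hamming distance at least $\Lambda_2/4$, for some $c_1>0$. Suppose that $\bi$ is sent and $\bi'$ is another such word. If $(\xi^{j_t})_t$ is at least as close to $(\theta^{i'_t})_t$ as to $(\theta^{i_t})_t$ in Euclidean distance, then
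\[
\sum_t\langle\xi^{j_t}-\theta^{i_t},\ \theta^{i'_t}-\theta^{i_t}\rangle\ge\frac{\Lambda_2}{8}\|\theta^1-\theta^2\|_2^2 .
\]
The summands are bounded martingale differences, so this has probability at most $e^{-c_2\Lambda_2}$ for some $c_2>0$.

Let $c_3=\min\{c_1,c_2\}/4$, and let $\mathbb F$ be a finite field with $\frac12e^{c_3\Lambda_2}\le|\mathbb F|\le e^{c_3\Lambda_2}$. Using $|\mathbb F|^2$ of the words, nearest-word decoding transmits any pair in $\mathbb F^2$ with error at most $e^{-c_2\Lambda_2/2}$.

Identify the messages with distinct polynomials over $\mathbb F$ of degree at most a constant $k_0$. The key is $\kappa\in\mathbb F$, and the last $\Lambda_2$ letters transmit $(\kappa,a(\kappa))$. The decoder outputs a list member that agrees with the received pair, or an arbitrary message if there is none. By causality of the response, the list is independent of $\kappa$. Hence some wrong list member agrees with $a$ at $\kappa$ with probability at most $\ell k_0/|\mathbb F|$. The three error probabilities add up to $e^{-\Omega(\Lambda)}$.
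\end{proof}

\subsection{The Hard Plants}\label{app:plant}
Given integers $n,q,k$, a \emph{label} is a pair $(\bs,\mathbf b)\in[n]^k\times[q]^k$. A \emph{table} $h$ assigns a number in $[0,1]$ to each label. For $a\in[q]^n$ write $a_\bs=(a_{s_1},\dots,a_{s_k})$ and
\[
F_h(a)=n^{-k}\sum_{\bs\in[n]^k}h(\bs,a_\bs)\in[0,1].
\]

\begin{lemma}\label{lem:plant}
Fix $0<\gamma<C$ and positive integers $k,\nu$. There is a polynomially bounded family of plants, of the form stated in Theorem~\ref{thm:lower}, with the following property. For all large $N$, there are $n=O(N/\ln N)$ and $q=N^{O(1)}$ with $n\ln q\ge\gamma N$, and a linear map $h\mapsto x(h)$, such that every table satisfies:
\begin{itemize}
\item[(a)] if $\max_aF_h(a)\le1/2$, then $x(h)\in\cK_N$;
\item[(b)] if $x(h)\in\cC_N$, then $\max_aF_h(a)\le1/2+N^{-\nu}$.
\end{itemize}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:code} at a rate strictly between $\gamma$ and $C$. Take $\Lambda$ to be the least integer with $ke^{-c\Lambda}\le N^{-\nu}/3$, and let $n=\lfloor(N-1)/\Lambda\rfloor$. Then $\Lambda$ is of order $\ln N$, and $n$ and $q$ are as stated. Divide the steps $1,\dots,n\Lambda$ into $n$ consecutive blocks of length $\Lambda$.

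\emph{The graph.} For each label $(\bs,\mathbf b)$, build a separate directed graph with layers $0,\dots,n\Lambda$ and a single root in layer $0$. A node stores a record, which is empty at the root. Every node has $M$ outgoing edges. Edge $j$ from layer $t$ appends $j$ to the record if step $t$ lies in one of the blocks $s_1,\dots,s_k$, and otherwise leaves the record unchanged. It leads to the node of layer $t+1$ with the resulting record.

Edges from the last layer have no head. Such an edge is \emph{accepting} if the completed record decodes to $b_l$ in block $s_l$ for each $l\in[k]$. All the graphs together have $V\le n^kq^kNM^{k\Lambda}=N^{O(1)}$ nodes, each of in-degree at most $M$.

\emph{The plant.} There is one input $u_{vj}$ for edge $j$ of each node $v$. Let $\mathrm{in}_v(u)$ be the sum of the inputs on the edges entering $v$. The state consists of vectors $z_v,z'_v\in\R^{1+p}$ for each node, and a scalar $o$. The dynamics are
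\[
z_v^+=\mathrm{in}_v(u)\,(1,\theta),\qquad
(z'_v)^+=z_v-\sum_ju_{vj}\,(1,\xi^j),\qquad
o^+=n^{-k}\sum_{(v,j)\text{ accepting}}u_{vj}.
\]
With $D=2+\max_j\|\xi^j\|_\infty$ and a margin $\sigma\le1$ chosen below, the constraints are
\[
-\sigma\le u_{vj}\le1,\qquad\|z_v\|_\infty\le D,\qquad\|z'_v\|_\infty\le2\sigma,\qquad|o|\le\tfrac12+\sigma .
\]
The terminal set adds $\|z_v\|_\infty\le\sigma$ for all $v$. It is invariant under $u=0$, even with the additive margin, so $\cX_f\subseteq\cK_l$ for all $l$. Only $B$ is uncertain, and $A^2=0$. The state $x(h)$ has $z_v=h(\lambda)(1,\xi^1)$ at the root of each label $\lambda$, and all its other entries vanish.

\emph{Proof of (a).} Let $0\le t\le n\Lambda$, $\bj=(j_1,\dots,j_t)$ and $j_0=1$. Let $v_\lambda$ be the node reached from the root of $\lambda$ along the edges $j_0,\dots,j_{t-1}$. Let $z(\bj)$ equal $h(\lambda)(1,\xi^{j_t})$ at each $v_\lambda$, and zero elsewhere. We show by backward induction on $t$ that every state in $\cX$ with $\|z-z(\bj)\|_\infty\le\sigma$ lies in $\cK_{N-t}$.

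Put the input $h(\lambda)$ on edge $j_t$ of each $v_\lambda$, and zero on all other edges. By convexity it suffices to consider a vertex $\theta=\xi^j$, together with any additive disturbance of size at most $\sigma$. The successor has $\|z'\|_\infty\le2\sigma$. If $t<n\Lambda$, it also has $\|z-z(\bj j)\|_\infty\le\sigma$ and $|o|\le\sigma$, so the induction hypothesis applies. If $t=n\Lambda$, it has $\|z\|_\infty\le\sigma$ and $|o-F_h(a)|\le\sigma$, where $a$ is the blockwise decoding of $\bj$. It then lies in $\cX_f\subseteq\cK_{N-t-1}$. The case $t=0$ is (a).

\emph{Proof of (b).} Fix $a\in[q]^n$ and a state feedback that meets the constraints from $x(h)$ for $N$ steps. Encode $a_1,\dots,a_n$ with independent keys to get a word $(i_1,\dots,i_{n\Lambda})$, and drive the plant with $\theta_{t-1}=\theta^{i_t}$.

For a node $v$ in layer $t$, consider $z_v$ and $u_v=(u_{vj})_j$ at time $t$. We have $z_v=\zeta_v(1,\vartheta_t)$ for a scalar $\zeta_v\ge-M\sigma$, where $\vartheta_0=\xi^1$ and $\vartheta_t=\theta^{i_t}$ for $t\ge1$. Let $\Xi$ be the matrix with columns $(1,\xi^j)$. The constraints give $u_v\ge-\sigma$ and $\|\Xi u_v-z_v\|_\infty\le2\sigma$.

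Hoffman's bound \cite{hoffman} says that the distance from a point to a nonempty polyhedron $\{u\ge0:\Xi u=g\}$ is at most a constant, depending only on $\Xi$, times the largest constraint violation. Apply it with $g=\max\{\zeta_v,0\}(1,\vartheta_t)$. We get a probability vector $\tau_v$ with
\begin{equation}\label{eq:hoffman}
\sum_j\tau_{vj}\xi^j=\vartheta_t,\qquad\|u_v-\zeta_v\tau_v\|_1\le c_H\sigma,
\end{equation}
where the integer $c_H\ge1$ depends only on $\cQ$. If $g=0$, any $\tau_v$ with the right mean will do. We can choose $\tau_v$ as a function of $i_1,\dots,i_t$ alone, because these determine the state and input at time $t$.

From each root, run a random walk that leaves $v$ by edge $j$ with probability $\tau_{vj}$. Its edge numbers $j_1,\dots,j_{n\Lambda}$ are a response to the input word. Lemma~\ref{lem:code} applies to each block, conditionally on the earlier blocks. So the walk for the label $(\bs,a_\bs)$ ends on an accepting edge with probability at least $1-N^{-\nu}/3$, averaged over the keys.

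For fixed keys, let $\tilde\zeta_v$ be $h(\lambda)$ times the probability that the walk for $\lambda$ visits its node $v$. Let $\Delta_t=\sum_v\|u_v-\tilde\zeta_v\tau_v\|_1$, summed over the nodes of layer $t$. At the roots $\zeta_v=\tilde\zeta_v$, and in layer $t\ge1$ we have $\sum_v|\zeta_v-\tilde\zeta_v|\le\Delta_{t-1}$. By \eqref{eq:hoffman}, each node adds at most $c_H\sigma$ to this error, so $\Delta_{n\Lambda}\le Vc_H\sigma$.

Now average the constraint on $o$ at time $n\Lambda+1\le N$ over the keys. The walks for labels not of the form $(\bs,a_\bs)$ contribute nonnegative amounts, so
\[
\tfrac12+\sigma\ \ge\ \E\,o\ \ge\ (1-N^{-\nu}/3)F_h(a)-Vc_H\sigma .
\]
The choice $\sigma=N^{-\nu}/(3Vc_H)$ gives (b) and keeps the family polynomially bounded.
\end{proof}

\subsection{A Factorization Bound}
\begin{lemma}\label{lem:rank}
Let $0<\eta<1/13$. Suppose that nonnegative functions $f_z,g_z$, $z\in[s]$, satisfy
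\begin{equation}\label{eq:udisj}
\sum_{z=1}^sf_z(a)g_z(Y)=\Big(1-\sum_{l=1}^n\one[a_l\in Y_l]\Big)^2+\eta
\end{equation}
for all $a\in[q]^n$ and all tuples $Y=(Y_1,\dots,Y_n)$ of subsets of $[q]$. Then $\ln s\ge n\big((1-13\eta)\ln q-c_\eta\big)$, where $c_\eta$ depends only on $\eta$.
\end{lemma}
\begin{proof}
Draw the pairs $(a_l,Y_l)$ independently and uniformly subject to $a_l\notin Y_l$. Given them, let $Z=z$ with probability $f_z(a)g_z(Y)/(1+\eta)$. Independently of all this, let $G_l$ reveal $Y_l$ with probability $1-\eta$, and reveal $a_l$ otherwise. The pairs remain independent given $G=(G_1,\dots,G_n)$, so
\begin{equation}\label{eq:direct}
\ln s\ge I(Z;a,Y\mid G)\ge\sum_l\Big((1-\eta)I(Z;a_l\mid Y_l,G_{-l})+\eta\,I(Z;Y_l\mid a_l,G_{-l})\Big),
\end{equation}
where the subscript $-l$ omits coordinate $l$.

Fix $l$ and condition on a value of $G_{-l}$. Then $a_{-l}$ and $Y_{-l}$ are independent of each other and of $(a_l,Y_l)$, and they contribute nothing to the sum of indicators. Average $f_z$ over $a_{-l}$ and $g_z$ over $Y_{-l}$, and drop the index $l$. This gives nonnegative functions with
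\[
\sum_z\bar f_z(a)\bar g_z(Y)=\one[a\notin Y]+\eta\qquad\text{for all }a\in[q],\ Y\subseteq[q].
\]
Let $\lambda_z$ be the mean of $\bar f_z\bar g_z$ over all pairs $(a,Y)$, and discard the $z$ with $\lambda_z=0$. Let $P_z$ be the product distribution proportional to $\bar f_z\bar g_z$, and let $\epsilon_z=P_z(a\in Y)$. Half of all pairs have $a\in Y$. Hence $\sum_z\lambda_z\epsilon_z=\eta/2$ and $\Pr(Z=z)=2\lambda_z(1-\epsilon_z)/(1+\eta)$, so $\E\epsilon_Z\le\eta$.

Given $Z=z$, the pair $(a,Y)$ has the law $P_z$ conditioned on $a\notin Y$. Each of its marginals is within total variation $\epsilon_z$ of the corresponding marginal of $P_z$. The product of its marginals therefore gives the event $a\in Y$ probability at most $3\epsilon_z$. Writing $\psi_z(b)=\Pr(b\in Y\mid Z=z)$, we obtain $\E\psi_Z(a)\le3\eta$.

Let $\mathcal L_z=\{b\in[q]:\psi_z(b)\le1/4\}$ and $\ell=\E|\mathcal L_Z|$. Markov's inequality gives $\Pr(a\notin\mathcal L_Z)\le12\eta$. Splitting on this event and using Jensen's inequality,
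\[
H(a\mid Z)\le\ln2+\ln(1+\ell)+12\eta\ln q .
\]
Since $\ln2-H_2(1/4)>1/8$, subadditivity of entropy gives $H(Y\mid Z)\le q\ln2-\ell/8$. Also $H(Y\mid a)=(q-1)\ln2$ and $H(a\mid Y)=H(a,Y)-H(Y)\ge\ln q-\ln2$. Consequently
\[
I(Z;a\mid Y)\ge(1-12\eta)\ln q-2-\ln(1+\ell),\qquad I(Z;Y\mid a)\ge\ell/8-1 .
\]
Each term of the sum in \eqref{eq:direct} is thus at least $(1-13\eta)\ln q-c_\eta$, where $c_\eta=2+\max_{\ell\ge0}\{\ln(1+\ell)-\eta\ell/8\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Choose $\gamma'\in(\gamma,C)$ and $\eta>0$ with $(1-13\eta)\gamma'>\gamma$. Use the plants of Lemma~\ref{lem:plant} with rate $\gamma'$, $k=2$ and $\nu=3$. Consider an admissible design of size $s$. Substitute $x=x(h)$ and add the $2n^2q^2$ inequalities $0\le h\le1$. This gives a polyhedron $\mathcal P$ in $h$ and the auxiliary variables.

For each tuple $Y$ of subsets of $[q]$, define the table
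\[
h^Y\big((l,l'),(b,b')\big)=\frac12-\frac12\Big(\frac1n-\one[b\in Y_l]\Big)\Big(\frac1n-\one[b'\in Y_{l'}]\Big).
\]
It satisfies
\[
F_{h^Y}(a)=\frac12-\frac1{2n^2}\Big(1-\sum_l\one[a_l\in Y_l]\Big)^2\le\frac12 .
\]
By Lemma~\ref{lem:plant}(a) and \eqref{eq:sandwich}, $h^Y$ extends to a point of $\mathcal P$. Fix one such point for each $Y$.

For large $N$ we have $N^{-3}\le\eta/(2n^2)$. By Lemma~\ref{lem:plant}(b) and \eqref{eq:sandwich}, for each $a$ the affine function $h\mapsto n^2+\eta-2n^2F_h(a)$ is nonnegative on $\mathcal P$. By Farkas' lemma, on $\mathcal P$ it equals a nonnegative constant plus a nonnegative combination of the slacks of the inequalities, with coefficients depending only on $a$. Evaluating at the point chosen for $Y$ gives a factorization \eqref{eq:udisj} with $s+2n^2q^2+1$ terms. Lemma~\ref{lem:rank} yields
\[
\ln(s+2n^2q^2+1)\ge(1-13\eta)\gamma'N-c_\eta n .
\]
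Since $n=o(N)$ and $q=N^{O(1)}$, we get $s\ge e^{\gamma N}$ for all large $N$. \hfill$\blacksquare$

\subsection{Proofs of Propositions~\ref{prop:sat} and~\ref{prop:values}}\label{app:props}
\textbf{Proposition~\ref{prop:sat}.} Fix $\gamma\in(\gamma_0,C)$ and use Lemma~\ref{lem:plant} with the given $k$ and $\nu=2k+1$. Consider a $k$-CNF formula on $v$ variables, with at most $W=(2v)^k$ clauses. Some $N=(1+o(1))v\ln2/\gamma$ satisfies $n\lfloor\log_2q\rfloor\ge v$. Split the variables into $n$ groups of size at most $\lfloor\log_2q\rfloor$, and map $[q]$ onto the assignments of each group.

Assign each clause to one tuple $\bs\in[n]^k$ of groups that contain its variables. Let $\mathrm{viol}(\bs,\mathbf b)$ count the clauses assigned to $\bs$ that $\mathbf b$ violates, and define the table
\[
h(\bs,\mathbf b)=\frac12+\frac{n^{-k}-\mathrm{viol}(\bs,\mathbf b)}{2W}.
\]
If the formula is unsatisfiable, then $\max_aF_h(a)\le1/2$, so $x(h)\in\cK_N$. If it is satisfiable, then $\max_aF_h(a)=1/2+1/(2Wn^k)$. This exceeds $1/2+N^{-\nu}$ for large $v$, so $x(h)\notin\cC_N$. The state $x(h)$ is computed from the formula by a circuit of polynomial size. We obtain circuits for $k$-SAT of size $2^{(\gamma_0/\gamma+o(1))v}$, and $\gamma_0/\gamma<1$ does not depend on $k$. \hfill$\blacksquare$

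\medskip\noindent\textbf{Proposition~\ref{prop:values}.} (i) A channel with $m$ inputs has capacity at most $\ln m$. The rows of a minimizing $T$ have different means, so they are distinct and the capacity is positive. If $\cQ=\Theta$, the only mean-preserving channel is the identity, because vertices are extreme points.

(ii) Send each coordinate $\theta_l=\pm1$ independently to $\alpha\theta_l$ with probability $\frac12+\frac1{2\alpha}$, and to $-\alpha\theta_l$ otherwise. This product of binary symmetric channels preserves means and has the stated capacity. Conversely, take any $T\in\cT$ and a uniformly random vertex $\theta$, with output $\xi$. Mean preservation forces the channel from $\theta_l$ to $\xi_l$ to be the same binary symmetric channel. The coordinates of $\theta$ are independent, so $I(\theta;\xi)\ge\sum_lI(\theta_l;\xi_l)$, which is the stated value.

(iii) Add to $\theta^i$ a uniformly random point of $(\alpha-1)\Theta$. The sum has mean $\theta^i$ and lies in $\alpha\Theta$. Its relative entropy from the uniform distribution on $\alpha\Theta$ is $p\ln\frac\alpha{\alpha-1}$. Round it to a random vertex of $\cQ$, using barycentric coordinates in a fixed triangulation on those vertices. Rounding preserves the mean and does not increase relative entropy, so \eqref{eq:cap} gives the bound. \hfill$\blacksquare$

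\end{document}
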